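# Global maximum likelihood estimation for the two-trait group testing model with misclassification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiplex assays allow the joint prevalence of two traits to be estimated from pooled samples. For error-free assays, Haber and Malinovsky (2019) reduced maximum likelihood estimation to a closed form or a search over one face of the parameter space, and left misclassification open. We treat arbitrary known sensitivities and specificities. We show that the likelihood is free of non-global local maxima for every data set if and only if neither assay makes false negatives while the other makes false positives. For all other assays, the same guarantee holds once the marginal prevalences are restricted below an explicit threshold. This threshold always exceeds one half and is sharp. The restriction can be replaced by a mild condition on the observed number of negative pools, under which the EM algorithm converges to a global maximizer from every interior starting value.

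## 1 Introduction

In group testing, specimens are combined before they are assayed. When a trait is rare, this can estimate its prevalence much more precisely than the same number of individual tests (Thompson, 1962). Multiplex assays extend the idea to several traits, and the parameter of interest becomes their joint distribution (Hughes-Oliver and Rosenberger, 2000).

Such assays are seldom free of error. For multi-trait models with misclassification there are EM algorithms (Tebbs et al., 2013; JABES, 2025), Bayesian methods (Warasi et al., 2016), optimal designs (Li et al., 2017), and results on identifiability and unbiased estimation (Haber and Malinovsky, 2020). To our knowledge, none of this work guarantees that a numerically computed estimate is the maximum likelihood estimate (MLE). The obstacle is that the distributions attainable by pooling form a nonconvex set, and the MLE often lies on its boundary.

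The closest result is Theorem 2 of Haber and Malinovsky (2019), hereafter HM, for two traits and error-free assays. It states that, when the closed form estimate is infeasible, the maximum is attained where no individual carries both traits. Uniqueness is asserted under restrictions on the zero counts, and an EM algorithm is used to locate the maximum. HM point out that these results do not carry over to testing errors, and that numerical optimization then requires care with starting values.

We extend the reduction and the global guarantee to imperfect assays (Theorem 1). We then show that the extension is sharp in both the error rates and the prevalence range (Theorem 2), and prove global convergence of EM (Theorem 3). For error-free assays we recover HM's theorem, with uniqueness for all data.

The main step is an inequality showing that the observed information in the two discordant outcomes outweighs the curvature of the boundary. Passing from strict local maxima to uniqueness is an old idea (see Mäkeläinen et al., 1981). We prove a version that allows maxima on the boundary.

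## 2 Statistical model

Individuals have independent statuses in $\{00,10,01,11\}$ with distribution $\mathbf p=(p_{00},p_{10},p_{01},p_{11})$. The marginal prevalences are $p_1=p_{10}+p_{11}$ and $p_2=p_{01}+p_{11}$, and we set $q_j=1-p_j$. For $\rho_1,\rho_2\in(0,1]$, let $\Psi_\rho$ be the part of the closed simplex on which $p_1\le\rho_1$ and $p_2\le\rho_2$. The unrestricted problem is $\rho=(1,1)$.

A pool of size $k\ge2$ is free of trait 1, of trait 2, and of both traits with probabilities
$$u=q_1^k,\qquad v=q_2^k,\qquad z=p_{00}^k .$$
We identify $\mathbf p$ with $(u,v,z)$. With $u_0=(1-\rho_1)^k$ and $v_0=(1-\rho_2)^k$, the set $\Psi_\rho$ is given by
$$u\ge u_0,\quad v\ge v_0,\quad z\le u,\quad z\le v,\quad z\ge C(u,v):=(u^{1/k}+v^{1/k}-1)_+^k . \tag{1}$$
Replacing $C$ by $(u+v-1)_+$ gives a polytope $\Theta_\rho\supset\Psi_\rho$. It consists of all distributions of the pool status that obey the marginal bounds.

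The assay for trait $j$ has known sensitivity $1-e_j$ and specificity $1-f_j$, with $J_j=1-e_j-f_j>0$. As in Tebbs et al. (2013), the two readings are independent given the pool status. Write $\bar a=1-a$ and
$$N_j(t)=e_j+J_jt .$$
This is the probability of a negative reading for a pool that is free of trait $j$ with probability $t$. With $\gamma=J_1J_2(z-uv)$, the four readings have probabilities
$$\begin{aligned}
\pi_{00}&=N_1(u)N_2(v)+\gamma, & \pi_{10}&=\bar N_1(u)N_2(v)-\gamma,\\
\pi_{01}&=N_1(u)\bar N_2(v)-\gamma, & \pi_{11}&=\bar N_1(u)\bar N_2(v)+\gamma .
\end{aligned}$$
The map $(u,v,z)\mapsto\boldsymbol\pi$ is affine and injective.

We test $n\ge1$ independent pools, of which $x_s$ give reading $s$. The observed negative fractions are $\hat N_1=(x_{00}+x_{01})/n$ and $\hat N_2=(x_{00}+x_{10})/n$.

## 3 Maximum likelihood estimation

The log-likelihood is
$$\ell=\sum_s x_s\log\pi_s .$$
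Cells with $x_s=0$ are omitted from all such sums. Since $\ell$ is concave in $(u,v,z)$, its set $\mathcal M$ of maximizers over $\Theta_\rho$ is the solution set of a convex problem. In particular, $\mathcal M$ is the single point
$$\hat u=\frac{\hat N_1-e_1}{J_1},\qquad \hat v=\frac{\hat N_2-e_2}{J_2},\qquad \hat z=\hat u\hat v+\frac{x_{00}/n-\hat N_1\hat N_2}{J_1J_2} \tag{2}$$
whenever this point lies in $\Theta_\rho$.

HM argue from concavity in $\mathbf p$ (their Lemma 1), but this can fail even without errors. For $k=2$ and $(x_{00},x_{10},x_{01},x_{11})=(1,1,1,25)$, the second derivative of $\ell$ along $\mathbf p=(t,\frac12-t,\frac12-t,t)$ is $128/81$ at $t=\frac14$. We therefore do not use that lemma.

Our conditions involve the functions
$$H_j(q)=\frac{kq}{k-1}\,\frac{N_j(q^{k-1})}{N_j(q^k)}\left(1+\frac{\bar N_j(q^{k-1})}{\bar N_j(q^k)}\right),\qquad 0<q<1 .$$
All proofs are in the Appendix.

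**Lemma 1.** *There is a number $c_j\in[0,\frac{k-1}{2k-1})$ such that $H_j<1$ on $(0,c_j)$ and $H_j>1$ on $(c_j,1)$. Moreover, $c_j=0$ if and only if $e_j=0$.*

**Definition 1.** Let $j'$ denote the trait other than $j$. Trait $j$ is *regular* if at least one of the following holds:

- (C1) $e_jf_{j'}=0$;
- (C2) $\rho_j<1-c_j$;
- (C3) $\hat N_j>N_j(c_j^{k-1})$.

Since $c_j<1/2$, condition (C2) holds whenever $\rho_j\le1/2$, and (C3) holds whenever $\hat N_j\ge e_j+2^{1-k}$.

### 3.1 Maximization over the boundary

The constraints (1) are continuously differentiable except at the two *exceptional vertices* $p_{10}=1$ and $p_{01}=1$. (Near any other point with $uv=0$, extend $C$ by zero.) A non-exceptional point with finite $\ell$ is called *stationary* if $\nabla\ell\cdot d\le0$ for every $d$ satisfying the linearized active constraints. Derivatives are taken in $(u,v,z)$.

Concavity settles all stationary points except those at which the likelihood pushes against the curved constraint. The next lemma deals with these.

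**Lemma 2.** *If both traits are regular, every stationary point with $p_{11}=0<p_{00}$ and $\ell_z<0$ is a strict local maximizer over $\Psi_\rho$.*

### 3.2 Global maximum over the closure

**Theorem 1.** *Suppose that both traits are regular.*

*(a) Every stationary point and every local maximizer of $\ell$ over $\Psi_\rho$ is a global maximizer over $\Psi_\rho$.*

*(b) If $\mathcal M$ meets $\Psi_\rho$, the set of maximizers is $\mathcal M\cap\Psi_\rho$. Otherwise the maximizer is unique, and it satisfies $\hat p_{11}=0<\hat p_{00}$.*

*(c) The maximizer is unique whenever $\mathcal M$ is a single point, in particular whenever at least three counts are positive.*

*(d) The profile likelihoods of $p_1$ and of $p_2$ are quasi-concave.*

For error-free assays and $\rho=(1,1)$, condition (C1) holds and $\mathcal M$ is the point (2). Theorem 1 then gives HM's Theorem 2 with no restriction on zero counts. It also shows that $\hat p_{00}>0$ in their boundary case when $x_{00}=0$, for which they gave numerical evidence.

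**Theorem 2.** *Fix $k\ge2$.*

*(a) Let $\rho=(1,1)$. Every local maximizer is global for every data set if and only if $e_1f_2=e_2f_1=0$.*

*(b) Fix any assay for trait 2 with $e_2>0$, and any $\rho$ with $\rho_2>1-c_2$. There are an assay for trait 1 with $e_1=0$ and a data set for which $\ell$ has a non-global strict local maximizer over $\Psi_\rho$.*

In (b), trait 1 is regular. Thus $1-c_j$ is the largest threshold in (C2) that depends only on $k$ and the assay for trait $j$.

### 3.3 EM algorithm

Taking the individual statuses as complete data, as in Tebbs et al. (2013) and HM, gives the iteration
$$p_r^{(t+1)}=p_r^{(t)}g_r(\mathbf p^{(t)}),\qquad g_r=\frac1n\sum_s x_s\frac{\pi_s(w_r)}{\pi_s(u,v,z)} . \tag{3}$$
Here $\pi_s(w_r)$ is the probability of reading $s$ when one designated member of the pool has status $r$, so that
$$w_{00}=(q_1^{k-1},q_2^{k-1},p_{00}^{k-1}),\quad w_{10}=(0,q_2^{k-1},0),\quad w_{01}=(q_1^{k-1},0,0),\quad w_{11}=(0,0,0).$$

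**Theorem 3.** *Let $\rho=(1,1)$. Suppose that both traits are regular and that $\hat N_j>e_j$ for $j=1,2$. From every starting value with four positive entries, the iteration (3) converges to a global maximizer.*

The hypotheses hold for arbitrary assays if the data satisfy (C3) for both traits. Theorem 3 needs an argument beyond Theorem 1, because $\mathbf p\mapsto(u,v,z)$ is singular at $p_{00}=0$ and EM has additional fixed points there.

## 4 Numerical illustration

Table 1 evaluates the conditions for an assay with sensitivity and specificity $0.95$.

**Table 1.** Rounded thresholds for $e_j=f_j=0.05$.

| | $k=2$ | $k=5$ | $k=10$ |
|---|---|---|---|
| Prevalence bound $1-c_j$ in (C2) | 0.892 | 0.653 | 0.553 |
| Negative fraction $N_j(c_j^{k-1})$ in (C3) | 0.147 | 0.063 | 0.051 |

With pools of ten, EM therefore finds the unrestricted MLE as soon as 5.1% of the pools read negative for each trait. False negatives alone would produce 5% on average if every pool contained the trait.

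Outside the conditions, failure occurs in small samples. Let $k=2$, let all four error rates be $0.1$, and let $(x_{00},x_{10},x_{01},x_{11})=(0,1,10,0)$. By criterion (15) below, $\mathbf p=(0,0,1,0)$ is a strict local maximizer, and $(\pi_{10},\pi_{01})=(0.01,0.81)$ there. At $\mathbf p=(0.16,0.03,0.81,0)$ these probabilities are $(0.024336,0.748176)$, and the likelihood is about 10% larger.

## 5 Discussion

Misclassification can create spurious maxima in two-trait group testing, but only when false negatives for one trait are combined with false positives for the other. Even then, the parameter space must admit a prevalence above one half for the first of these traits, and few pools can read negative for it. Otherwise every local maximizer is global, and profile likelihood confidence sets for the marginal prevalences are intervals.

We do not claim that (C3) is sharp, and we have not treated the endpoint $\rho_j=1-c_j$. The proofs use two traits, a common pool size, known error rates and conditionally independent readings. Relaxing these assumptions requires further work.

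## Appendix: Proofs

The counts may be any nonnegative reals with positive sum. Examples with rational counts become integer data sets after scaling.

### A.1 Proof of Lemma 1

Drop the index $j$ and put $\sigma=(1-e)/J\ge1$. Then $H=\frac{k}{k-1}(1+1/B)/A$, where
$$A=\frac{N(q^k)}{qN(q^{k-1})}=1+\frac{e(1-q)}{eq+Jq^k},\qquad B=\frac{\bar N(q^k)}{\bar N(q^{k-1})}=1+\frac{(1-q)q^{k-1}}{\sigma-q^{k-1}} .$$
We have $A\le1/q$ and
$$1\le B\le\frac{1-q^k}{1-q^{k-1}}<\frac{k}{k-1}. \tag{4}$$
Hence $H(q)\le1$ implies $A>\frac{2k-1}{k-1}>2$ and $q<\frac{k-1}{2k-1}$.

At such a point, $(\log(A-1))'\le-\frac1{1-q}-\frac1q\le-4$, so $(\log A)'\le-2$. Also
$$B'\le\frac{(k-1)(1-q)q^{k-2}}{(1-q^{k-1})^2}\le\frac1{1-q^{k-1}}\le2,$$
so $(\log(1+1/B))'=-B'/(B^2+B)\ge-1$. Thus $H'>0$ wherever $H\le1$, and $\{H\le1\}$ is an initial interval on which $H$ increases strictly.

If $e=0$, then $A=1$ and this interval is empty. If $e>0$, then $H\to0$ as $q\to0$, and it is nonempty. ∎

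### A.2 Proof of Lemma 2

**Step 1: reduction to the face.** At the given point, put
$$\lambda=\frac{p_{00}}{q_1q_2}=1-\frac{p_1p_2}{q_1q_2}\in(0,1],\qquad\Lambda=\lambda^{k-1},\qquad\tau=\frac{k-1}{kq_2}.$$
Note that $q_2\le1/2$ implies $\Lambda\le\lambda\le q_1$. Differentiation gives $C_u=\Lambda q_2^{k-1}$, $C_v=\Lambda q_1^{k-1}$ and
$$C_{uv}=\frac{\tau\Lambda}{\lambda q_1},\qquad C_{uu}=\frac{p_2q_2^{k-1}}{q_1^k}C_{uv},\qquad C_{vv}=\frac{p_1q_1^{k-1}}{q_2^k}C_{uv}.$$
In particular, $C_{uv}^2-C_{uu}C_{vv}=\lambda C_{uv}^2$.

Let $F(u,v)=\ell(u,v,C(u,v))$. Since $\ell_z<0$, nearby feasible points satisfy $\ell\le F$, with equality only when $z=C$. It suffices to show that $(u,v)$ is a strict local maximizer of $F$ on $[u_0,1]\times[v_0,1]$. It satisfies the first-order conditions for this problem.

Set $\xi=N_1(C_v)>0$ and $\eta=N_2(C_u)>0$. Along the face, with cells in the order $00,10,01,11$,
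$$\partial_u\boldsymbol\pi=J_1(\eta,-\eta,\bar\eta,-\bar\eta),\qquad\partial_v\boldsymbol\pi=J_2(\xi,\bar\xi,-\xi,-\bar\xi).$$
Let $m_s=x_s/\pi_s$, with $m_s=0$ if $x_s=0$, and let
$$\mu=m_{10}+m_{01}-m_{00}-m_{11}=-\ell_z/(J_1J_2)>0 .$$
Then
$$F_u=J_1(m_{01}-m_{11}-\mu\eta),\qquad F_v=J_2(m_{10}-m_{11}-\mu\xi). \tag{5}$$
With dots denoting derivatives in the direction $(a,-b)$,
$$\ddot F=-\sum_s m_s\frac{\dot\pi_s^2}{\pi_s}+\mu J_1J_2Q,\qquad Q=2C_{uv}ab-C_{uu}a^2-C_{vv}b^2 . \tag{6}$$

If $\bar\eta=0$, then $f_2=0$ and $q_2=1$, so $\pi_{01}=\pi_{11}=0$. Hence $\partial_u\pi_s\ne0$ for every observed cell, and $F_{uu}<0$. Likewise $F_{vv}<0$.

If $F_u\ne0$, then $u$ is an endpoint and $F$ locally decreases strictly as $u$ moves inward. Together with $F_{vv}<0$, this gives a strict local maximum. The case $F_v\neq0$ is symmetric. Regularity has not been used so far.

It remains to show that the Hessian of $F$ is negative definite when $F_u=F_v=0$. In this case (5) gives
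$$m_{01}=m_{11}+\mu\eta=m_{00}+\mu\bar\xi,\qquad m_{10}=m_{11}+\mu\xi=m_{00}+\mu\bar\eta . \tag{7}$$
Both discordant cells are therefore observed, so $\pi_{01},\pi_{10}>0$. By symmetry assume $q_1\ge q_2$, and put
$$S=N_2(q_2^k),\qquad\zeta=N_2(q_2^{k-1}),\qquad\beta=\bar\zeta/\bar S .$$
Then $0<S\le\zeta<1$ and $\Lambda\zeta\le\eta\le\zeta$. By (4), $\frac{k-1}k<\beta\le1$, with $\beta=1$ when $q_2=1$.

**Step 2: either $q_2>c_2$ or $f_1=0$.** This is immediate if trait 2 satisfies (C1) or (C2). Under (C3), it suffices to show that $q_2\le1/2$ implies $\hat N_2\le\zeta$.

We have $z=(\lambda q_2)^ku\le q_2^{k-1}u$ and
$$v-z=p_1q_2^{k-1}\sum_{i=0}^{k-1}(\lambda q_1)^i\le q_2^{k-1}(1-u).$$
So, given either status for trait 1, the pool reads negative for trait 2 with probability at most $\zeta$. With $R=N_1(u)$, it follows that
$$\pi_{00}\le R\zeta,\qquad\pi_{10}\le\bar R\zeta,\qquad\pi_{01}\ge R\bar\zeta,\qquad\pi_{11}\ge\bar R\bar\zeta .$$
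Using (7),
$$\begin{aligned}
n(\hat N_2-\zeta)&=\bar\zeta(x_{00}+x_{10})-\zeta(x_{01}+x_{11})\\
&\le\zeta\bar\zeta\{R(m_{00}-m_{01})+\bar R(m_{10}-m_{11})\}=\zeta\bar\zeta\mu(\xi-R).
\end{aligned}$$
If $q_2\le1/2$, then $C_v=\Lambda q_1^{k-1}\le u$, so $\xi\le R$, as required.

**Step 3: a sufficient inequality.** For $L_1,L_2\ge0$, define
$$W(L_1,L_2)=2q_1L_1L_2+p_1(q_1/q_2)^kL_1^2+p_2(q_2/q_1)^{k-1}L_2^2 .$$
The identity behind Aczél's reverse Cauchy–Schwarz inequality, which can be checked by expansion, reads
$$\begin{aligned}
&(C_{uv}^2-C_{uu}C_{vv})(L_1a+L_2b)^2-(2C_{uv}L_1L_2+C_{vv}L_1^2+C_{uu}L_2^2)\,Q\\
&\qquad=\{(C_{uv}L_1+C_{uu}L_2)a-(C_{uv}L_2+C_{vv}L_1)b\}^2 .
\end{aligned}$$
Multiplying by $q_1/C_{uv}$ gives $\tau\Lambda(L_1a+L_2b)^2\ge W(L_1,L_2)\,Q$.

Let $(a,b)\ne0$. If $Q<0$, then $\ddot F<0$. If $Q=0$, then $ab\ge0$, so $\dot\pi_{01}=J_1\bar\eta a+J_2\xi b\ne0$ and again $\ddot F<0$. If $Q>0$, keep only the discordant cells in (6) and apply (7). This gives $\ddot F\le\mu J_1J_2Q(1-\Sigma/\tau)$, where
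$$\Sigma=\frac1{J_1J_2\Lambda}\left\{\eta\,\frac{W(J_1\bar\eta,J_2\xi)}{\pi_{01}}+\max(\xi,\bar\eta)\,\frac{W(J_1\eta,J_2\bar\xi)}{\pi_{10}}\right\}. \tag{8}$$
We must prove that $\Sigma>\tau$.

**Step 4: a lower bound for $\Sigma$.** Let $r=q_2/q_1\le1$. Then
$$W-2L_1L_2-r^{k-1}(1-r)L_2^2=p_1(r^{-k/2}L_1-r^{k/2}L_2)^2\ge0 .$$
Put $\delta=J_2C_u(1-r)\in[0,\eta]$ and $E=2\bar\eta+\delta$. Since $\xi\ge J_1C_v$ and $r^{k-1}C_v=C_u$,
$$W(J_1\bar\eta,J_2\xi)\ge J_1J_2\,\xi E,\qquad W(J_1\eta,J_2\bar\xi)\ge J_1J_2\,\bar\xi\,(2\eta+\delta\bar\xi/\xi).$$
Moreover, $\max(\xi,\bar\eta)(2\eta+\delta\bar\xi/\xi)\ge\eta E$. For $\xi\le\bar\eta$, this follows from $\bar\eta\bar\xi/\xi\ge\eta$. For $\xi\ge\bar\eta$, the difference is $(2\eta-\delta)(\xi-\bar\eta)$. Hence
$$\Sigma\ge\frac{\eta E}{\Lambda}\left(\frac{\xi}{\pi_{01}}+\frac{\bar\xi}{\pi_{10}}\right). \tag{9}$$

Conditioning on the pool's status for trait 1 gives $\pi_{01}=e_1\bar S+J_1q_1^{k-1}K$, where
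$$K=q_1\bar N_2((\lambda q_2)^k)=q_1\bar\eta+J_2C_up_2 .$$
As $\xi=e_1+J_1\Lambda q_1^{k-1}$, we obtain
$$\Lambda\pi_{01}\le\xi\max(\bar S,K). \tag{10}$$

Similarly, with $t=\lambda q_1$,
$$\pi_{10}=f_1S+J_1\{e_2(1-q_1^k)+J_2q_2^k(1-t^k)\}.$$
Since $p_1=q_2(1-t)$, we have $\Lambda(1-q_1^k)\le p_1\sum_{i=0}^{k-1}t^i=q_2(1-t^k)$. So $\Lambda$ times the expression in braces is at most $\eta q_2(1-t^k)$. By (4), this is at most $\eta(1-C_v)/\tau$. As $\bar\xi=f_1+J_1(1-C_v)$,
$$\Lambda\pi_{10}\le f_1\Lambda S+J_1(1-C_v)\eta/\tau\le\bar\xi\max(\Lambda S,\eta/\tau). \tag{11}$$

Combining (9)–(11),
$$\Sigma\ge\frac{\eta E}{\max(\bar S,K)}+E\min\left(\frac{\eta}{\Lambda S},\,\tau\right). \tag{12}$$
We will also use
$$\eta S/\zeta+\bar\eta/\beta\ge1 . \tag{13}$$
This holds because the left side is affine in $\eta$, equal to $1/\beta$ at $\eta=0$ and to $1$ at $\eta=\zeta$.

**Step 5: the case $q_2>c_2$.** First suppose that $S\le2q_2\zeta$. Then $2\beta\zeta/S\ge\beta/q_2>\tau$. We have $\bar S\le\bar\eta/\beta$ and
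$$K/\bar\eta\le1+J_2q_2^{k-1}p_2/\bar\zeta=1/\beta .$$
Since $E\ge2\bar\eta$, the first term of (12) is at least $2\beta\eta>\tau\eta S/\zeta$. The minimum is at least $\min(\zeta/S,\tau)\ge\tau/(2\beta)$, so the second term is at least $\tau\bar\eta/\beta$. Now (13) gives $\Sigma>\tau$.

Next suppose that $S>2q_2\zeta$. Then $q_2<1/2$, so $\Lambda\le q_1$ and $\Lambda(1+r)\le1+q_2$. Therefore
$$E=2(1-e_2)-J_2q_2^{k-1}\Lambda(1+r)\ge\bar\zeta+\bar S=(1+\beta)\bar S .$$
Also $\bar\eta\ge J_2(1-C_u)\ge J_2C_u$, so
$$\bar\eta+\delta-K=p_1(\bar\eta-J_2C_ur)\ge0 .$$
The bound $K\le\bar\eta/\beta$ still holds, and thus $E\ge\bar\eta+K\ge(1+\beta)K$.

The inequality $H_2(q_2)>1$ says that $(1+\beta)\zeta/S>\tau$. So the first term of (12) is at least $(1+\beta)\eta>\tau\eta S/\zeta$. If the minimum equals $\tau$, the second term is at least $2\bar\eta\tau\ge\tau\bar\eta/\beta$, and (13) again gives $\Sigma>\tau$. Otherwise
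$$\Sigma\ge\frac{1+\beta}{S}\,\eta\left(S+\frac{\bar S}{\Lambda}\right)=\frac{1+\beta}{S}\left\{\zeta+\frac{1-\Lambda}{\Lambda}(e_2-S\eta)\right\}. \tag{14}$$
Here $e_2\ge S-q_2\zeta>q_2\zeta$ and $\bar\zeta\ge J_2(1-q_2^{k-1})\ge J_2q_2^{k-1}$. Consequently
$$e_2-S\eta\ge e_2-S\zeta=e_2\bar\zeta-J_2q_2^k\zeta\ge0,$$
and (14) gives $\Sigma\ge(1+\beta)\zeta/S>\tau$.

**Step 6: the case $f_1=0$ and $q_2\le c_2$.** Now $\bar\xi=J_1(1-C_v)$, and (11) gives $0<\Lambda\pi_{10}\le\bar\xi\eta/\tau$. In particular $p_1>0$. Drop the first term of (8), which is positive, and the last term of $W$. Using $\bar\eta\ge J_2(1-C_u)$, we find
$$\frac\Sigma\tau>2q_1\bar\eta+\eta\,\frac{q_1^k(1-C_u)}{q_2^k(1-C_v)/p_1}.$$
Since $2q_1\ge q_1+q_2>1$, it suffices to show that the last fraction is at least one.

From $q_1=p_{00}+p_2$ and $q_2=p_{00}+p_1$,
$$q_1^k(1-C_u)\ge\sum_{i=0}^{k-2}\binom ki p_2^{k-i}p_{00}^i,\qquad\frac{q_2^k(1-C_v)}{p_1}=\sum_{i=0}^{k-2}q_2^{k-1-i}p_{00}^i .$$
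We compare the sums term by term. For $i\ge1$, use $p_2>1/2>q_2$ and $\binom ki\ge2$. For $i=0$, Lemma 1 gives $p_2/q_2>k/(k-1)$, so $p_2^k\ge2p_2q_2^{k-1}\ge q_2^{k-1}$. ∎

### A.3 Proof of Theorem 1

**Step 1: first-order conditions.** At every non-exceptional point, some direction points strictly inward for all active constraints. If $p_{00}=0$, then $\nabla C=0$ and $(2,2,1)$ is such a direction. If $p_{00}>0$, then $\mathbf p\mapsto(u,v,z)$ is a local diffeomorphism. It takes the differentials of the active linear constraints on $\mathbf p$ to positive multiples of those in (1), and those linear constraints define a polytope with nonempty interior.

Consequently, a non-exceptional point with finite $\ell$ is either stationary or has a strictly inward ascent direction. Points with finite $\ell$ are dense, so $\ell$ is finite at every local maximizer. Hence every non-exceptional local maximizer is stationary.

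**Step 2: points not covered by Lemma 2.** Consider a stationary point not of the type in Lemma 2. Let $d$ point from it to any point of $\Theta_\rho$. Then $d$ satisfies all linearized active constraints, except possibly that for $z\ge C$. When $p_{00}=0$, that constraint reads $d_z\ge0$ and is also satisfied.

If it is active and $p_{00}>0$, then $p_{11}=0$ and so $\ell_z\ge0$. Replacing $z$ by $\max(z,C)$ along the segment gives a feasible path, along which the initial derivative of $\ell$ is at least $\nabla\ell\cdot d$. Thus $\nabla\ell\cdot d\le0$ in all cases, and the point lies in $\mathcal M$ by concavity.

Now suppose that an exceptional vertex, say $(u,v,z)=(1,0,0)$, is a local maximizer. Then $\rho_2=1$. Along $(1,v,v)$ the readings are independent, so $\ell$ is a constant plus the binomial log-likelihood for trait 2. This forces $\hat N_2\le e_2$. Hence trait 2 must satisfy (C1), and there are two cases.

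- If $f_1=0$, finiteness gives $x_{10}=x_{11}=0$. Since $\pi_{00}\le N_2(v)$ and $\pi_{01}\le\bar N_2(v)$, we have $\ell(u,v,z)\le\ell(1,v,v)$ on $\Theta_\rho$.
- If $e_2=0$, then $x_{00}=x_{10}=0$, and likewise $\ell(u,v,z)\le\ell(u,0,0)$.

Each upper bound is the concave restriction of $\ell$ to a feasible segment ending at the vertex. It is therefore maximal at the vertex, which lies in $\mathcal M$.

**Step 3: the profile.** Since $C$ is convex in $u$, the slices of $\Psi_\rho$ with fixed $v$ are compact and convex. They vary continuously with $v$. Let $\Phi(v)$ be the maximum of $\ell$ on the slice, so that $e^\Phi$ is continuous.

Assume first that all counts are positive. Then $\ell$ is strictly concave where finite. For $v_0<v<1$, the slice maximizer $P(v)$ is therefore unique and continuous in $v$, and it is not exceptional. By Step 2 and Lemma 2, every stationary point is a strict local maximizer.

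Suppose that $\Phi$ has a local minimum at $v^*\in(v_0,1)$. Then $P(v^*)$ is not a strict local maximizer, so it has a strictly inward ascent direction $d$. By continuity, for all feasible $P'$ near $P(v^*)$ and all $t$ in a fixed interval $(0,\varepsilon)$, the point $P'+td$ is feasible and has larger likelihood than $P'$.

Optimality within the slice forces $d_v\ne0$. Taking $P'=P(v^*-td_v)$ then gives $\Phi(v^*)>\Phi(v^*-td_v)$ for small $t>0$, a contradiction. Thus $\Phi$ has no interior local minimum and is quasi-concave.

For general counts, add $\varepsilon$ to each count. Regularity persists for small $\varepsilon$. As $\varepsilon\downarrow0$, the profiles increase to $\Phi$ on $(v_0,1)$, because points with all $\pi_s>0$ are dense in these slices. Quasi-concavity passes to the limit, and to the endpoints by continuity. By symmetry, this proves (d).

**Step 4: conclusion.** Let $P$ be a point as in Lemma 2. By concavity, it is the only maximizer in its slice. By compactness and continuity of $e^\Phi$, maximizers in neighbouring slices tend to $P$. So the $v$-coordinate of $P$ is a strict local maximizer of $\Phi$. A strict local maximizer of a quasi-concave function is its unique global maximizer. Hence $P$ is the unique maximizer of $\ell$ over $\Psi_\rho$.

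Together with Steps 1 and 2, this proves (a) and (b). Part (c) follows from (b), since three positive counts make $\ell$ strictly concave where finite. ∎

### A.4 Proof of Theorem 2

(a) Sufficiency follows from Theorem 1. For necessity, suppose by symmetry that $e_2f_1>0$. All four cell probabilities are then positive at $V=(1,0,0)$. We claim that $V$ is a strict local maximizer if
$$\hat N_1>1-f_1,\qquad\hat N_2<e_2,\qquad\ell_z(V)<0 . \tag{15}$$
Indeed, $\ell(u,v,uv)$ is the sum of the two marginal binomial log-likelihoods. Near $V$, it is therefore at most $\ell(V)-c(1-u+v)$ for some $c>0$. For feasible points near $V$,
$$\ell(u,v,z)-\ell(u,v,uv)\le c'(uv-z)_+\le c'(v-z)\le c'kq_2^{k-1}(1-u).$$
The claim follows because $q_2\to0$ at $V$.

Take the real counts $\boldsymbol\pi(V)+\varepsilon(-1,1,1,-1)$, with $\varepsilon>0$ small. Then $\ell_z(V)<0$, and the first two conditions in (15) hold with equality. Along $u=1-h$, $v=h$, $z=C(u,v)$, as $h\downarrow0$,
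$$\ell(u,v,uv)=\ell(V)+O(h^2),\qquad uv-z=uv(1-\lambda^k)\sim h^{2-1/k}.$$
So some point of this curve has larger likelihood than $V$. A sufficiently small perturbation to rational counts satisfying (15) preserves this inequality. Then $V$ is a non-global strict local maximizer.

(b) We use the notation of A.2. Choose $q_2\in(1-\rho_2,c_2)$ with $S$ rational, and set $e_1=0$ and $f_1=\zeta$. Consider the point $P=(1,q_2^k,q_2^k)$. There
$$\lambda=1,\qquad\eta=\zeta,\qquad\xi=J_1=\bar\zeta,\qquad\pi_{01}=\bar\zeta\bar S,\qquad\pi_{10}=\zeta S .$$
Take the counts $(x_{00},x_{10},x_{01},x_{11})=(0,S,\bar S,0)$. Then $\mu=1/(\zeta\bar\zeta)$, and (5) gives $F_u=F_v=0$.

Use the feasible direction $(-1/J_1,\ h/J_2)$ with $h=1/\beta$. In this direction,
$$\dot\pi_{01}=-\bar\zeta(1+h),\qquad\dot\pi_{10}=\zeta(1+h),\qquad J_1J_2Q=\tau\left(2h-\frac{\zeta-S}{\bar\zeta}\right)=\tau(1+h).$$
By (6),
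$$\ddot F=-\frac{(1+h)^2}{S\bar S}+\frac{\tau(1+h)}{\zeta\bar\zeta}=\frac{\tau(1+h)}{\zeta\bar\zeta}\{1-H_2(q_2)\}>0 .$$
Hence some feasible $P'$ has $\ell(P')>\ell(P)$.

Add $\varepsilon(S,0,\bar S,0)$ to the counts, with $\varepsilon>0$ rational and small enough to preserve this inequality. This raises $m_{00}$ and $m_{01}$ by the same amount. Thus $\mu$ is unchanged, $F_v=0$ and $F_u>0$. Since $u=1$, Step 1 of A.2 shows that $P$ is now a strict local maximizer. ∎

### A.5 Proof of Theorem 3

**Step 1: convergence.** We use the Łojasiewicz argument of Absil et al. (2005). Put $y_r=\sqrt{p_r}$ and regard $\ell$ as a function on the unit sphere. It is analytic where finite, and its gradient has entries $2nk\,y_r(g_r-1)$. The EM step has entries $y_r(\sqrt{g_r}-1)$.

The EM ascent inequality (Dempster et al., 1977) and the Hellinger lower bound for relative entropy give
$$\ell^{(t+1)}-\ell^{(t)}\ge nk\sum_rp_r^{(t+1)}\log\frac{p_r^{(t+1)}}{p_r^{(t)}}\ge nk\,\|y^{(t+1)}-y^{(t)}\|^2 .$$
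The $g_r$ are bounded on $\{\ell\ge\ell^{(0)}\}$, so the gradient norm is at most a constant times the step length.

Let $y^*$ be an accumulation point, and put $\Delta_t=\ell(y^*)-\ell^{(t)}$. If some $\Delta_t=0$, the sequence is eventually constant. Otherwise we use the Łojasiewicz inequality for analytic functions: for some $\alpha\in(0,1)$ and $c>0$,
$$|\ell(y)-\ell(y^*)|^{1-\alpha}\le c\,\|\operatorname{grad}\ell(y)\|\quad\text{near }y^*.$$
It gives $\|y^{(t+1)}-y^{(t)}\|\le c'(\Delta_t^\alpha-\Delta_{t+1}^\alpha)$ in that neighbourhood. Summing from a late iterate close to $y^*$ shows that the sequence stays in the neighbourhood. Hence
$$\sum_t\|\mathbf p^{(t+1)}-\mathbf p^{(t)}\|<\infty . \tag{16}$$

Let stars denote values at the limit $\mathbf p^*$. If $g_r^*>0$, then $p_r^{(t)}>0$ for all $t$. Indeed, some pool composition containing status $r$ can produce an observed reading, and by induction every status in that composition keeps positive mass.

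Convergence now forces $g_r^*\le1$ for all $r$, with equality when $p_r^*>0$. These are the first-order conditions in the coordinates $\mathbf p$. If $p_{00}^*>0$, the limit is stationary and Theorem 1 applies.

Assume from now on that $p_{00}^*=0$. Since $\boldsymbol\pi$ is affine,
$$g_{01}=g_{11}+A,\qquad g_{10}=g_{11}+B,\qquad g_{00}=g_{11}+A+B+D,$$
where $A=q_1^{k-1}\ell_u/n$, $B=q_2^{k-1}\ell_v/n$ and $D=p_{00}^{k-1}\ell_z/n$.

**Step 2: the case $p_{10}^*,p_{01}^*>0$.** Here $g_{00}^*+g_{11}^*=g_{10}^*+g_{01}^*=2$. So all $g_r^*=1$, and $\ell_u^*=\ell_v^*=0$. If $\ell_z^*\le0$, the limit lies in $\mathcal M$ and we are done.

Suppose that $\ell_z^*>0$. Along the iteration, put $G_t=\log(p_{00}/p_{01})$ and $Y_t=\log(p_{10}/p_{11})+c$, with $c$ chosen so that all $Y_t\ge0$. Eventually $D\ge0$, so
$$G_{t+1}-G_t\ge\log(1+B/g_{01})=\omega_t(Y_{t+1}-Y_t),\qquad\omega_t=\frac{\log(1+B/g_{01})}{\log(1+B/g_{11})}.$$
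The last ratio extends to a smooth function near $\mathbf p^*$, with value one at $\mathbf p^*$. By (16), from some index onward $\omega_t\ge1/2$ and its total variation is at most $1/2$. Summation by parts gives
$$G_T\ge\text{const}+\tfrac12Y_T-\tfrac12\max_{t\le T}Y_t .$$
The right side is bounded below for all $T$ if $Y$ is bounded, and at the record times of $Y$ otherwise. This contradicts $G_T\to-\infty$.

**Step 3: the case $p_{10}^*p_{01}^*=0$ cannot occur.** By symmetry, let $p_{10}^*=0$, so that $q_2^*=0$. Since $\hat N_2>0$ and $\ell^*$ is finite, $e_2>0$. Differentiating along the line $(u^*,v,u^*v)$ and using $\hat N_2>e_2$ gives
$$\ell_v^*+u^*\ell_z^*>0 . \tag{17}$$

If $\ell_v^*>0$ and $p_{11}^*>0$, then $g_{10}^*=g_{11}^*=1$ and eventually $B>0$. The positive ratio $p_{10}/p_{11}$ then increases, although it tends to zero. This is a contradiction.

Otherwise, (17) implies $p_{01}^*>0$ and $\ell_v^*+\ell_z^*>0$. Then $g_{00}^*=g_{01}^*=1$. It suffices to show that eventually $B+D>0$, since the positive ratio $p_{00}/p_{01}$ would then increase while tending to zero. We have
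$$n(B+D)=q_2^{k-1}\{\ell_v+(p_{00}/q_2)^{k-1}\ell_z\},$$
which settles the case $\ell_v^*>0$.

If $\ell_v^*\le0$, then $\ell_z^*>0$, and it suffices to prove that $p_{10}/p_{00}\to0$. Note that
$$\sum_t(q_2^{(t)})^{k-1}=\infty, \tag{18}$$
because $p_{00}/p_{01}\to0$ and each step multiplies this ratio by $1+O(q_2^{k-1})$. There are two cases.

*Suppose $p_{11}^*>0$.* Then all $g_r\to1$, and (16) gives $\sum_t|A|<\infty$. Each step multiplies the odds ratio $\psi=p_{00}p_{11}/(p_{10}p_{01})$ by
$$1+\frac{Dg_{11}-AB}{g_{10}g_{01}} .$$
So the increments of $\log\psi$ are eventually at least $D/2-|A|$. Hence $\psi$ is bounded away from zero, and so is $p_{00}/q_2$. By (18), $\sum_tD=\infty$. Therefore $\psi\to\infty$, and $p_{10}/p_{00}\to0$.

*Suppose $p_{11}^*=0$.* The limit is $(1,0,0)$, and $\ell_u^*=n(1-g_{11}^*)\ge0$. Also $\ell_{uu}^*<0$, since at fixed $v$ and $z$ each $|\partial_u\pi_s|$ equals $J_1e_2$ or $J_1(1-e_2)$. Thus $\ell_u\ge c(1-u)-O(v)$ nearby, with $c>0$. As $1-u\ge p_{10}$, eventually
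$$g_{00}-g_{10}=A+D\ge c'(p_{10}+p_{00}^{k-1})-O(q_2^k)\ge c''q_2^{k-1}$$
for positive constants $c'$ and $c''$. By (18), again $p_{10}/p_{00}\to0$. ∎

## References

Absil, P.-A., Mahony, R. and Andrews, B. (2005). Convergence of the iterates of descent methods for analytic cost functions. *SIAM Journal on Optimization* **16** 531–547.

Dempster, A. P., Laird, N. M. and Rubin, D. B. (1977). Maximum likelihood from incomplete data via the EM algorithm. *Journal of the Royal Statistical Society, Series B* **39** 1–38.

Haber, G. and Malinovsky, Y. (2019). Efficient methods for the estimation of the multinomial parameter for the two-trait group testing model. *Electronic Journal of Statistics* **13** 2624–2657. Statement numbers refer to arXiv:1805.01575.

Haber, G. and Malinovsky, Y. (2020). On the construction of unbiased estimators for the group testing problem. *Sankhya A* **82** 220–241.

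Hughes-Oliver, J. M. and Rosenberger, W. F. (2000). Efficient estimation of the prevalence of multiple rare traits. *Biometrika* **87** 315–327.

[JABES] (2025). Assessing simultaneous infection with multiple pathogens via group testing with imperfect multiplex assays. *Journal of Agricultural, Biological and Environmental Statistics*. doi:10.1007/s13253-025-00711-8.

Li, Q., Liu, A. and Xiong, W. (2017). D-optimality of group testing for joint estimation of correlated rare diseases with misclassification. *Statistica Sinica* **27** 823–838.

Mäkeläinen, T., Schmidt, K. and Styan, G. P. H. (1981). On the existence and uniqueness of the maximum likelihood estimate of a vector-valued parameter in fixed-size samples. *The Annals of Statistics* **9** 758–767.

Tebbs, J. M., McMahan, C. S. and Bilder, C. R. (2013). Two-stage hierarchical group testing for multiple infections with application to the Infertility Prevention Project. *Biometrics* **69** 1064–1073.

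Thompson, K. H. (1962). Estimation of the proportion of vectors in a natural population of insects. *Biometrics* **18** 568–578.

Warasi, M. S., Tebbs, J. M., McMahan, C. S. and Bilder, C. R. (2016). Estimating the prevalence of multiple diseases from two-stage hierarchical pooling. *Statistics in Medicine* **35** 3851–3864.
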